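\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[margin=0.8in]{geometry}
\usepackage{hyperref,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\BB}{\mathsf{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\aaa}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
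\numberwithin{equation}{section}

\begin{document}

\title{Sharp trade-offs between size, depth and condition number\\ for finite element operator networks and their preconditioners}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to constant factors, how many connections a network of prescribed depth needs in order to precondition, or to solve to a fixed relative accuracy, the finite element equations of a second-order elliptic PDE with $N$ unknowns. The answer is $N\log N$ at depth two, $N\log\log N$ at depth three and $N\log^*N$ at depths four and five. The least depth that permits linear size is twice an inverse Ackermann function of $N$, up to an additive constant. We first prove the lower bounds. They hold in every space dimension, for arbitrary connectivity and for neurons that compute arbitrary continuous functions. We then attain them with linear networks, uniformly in the mesh size, the depth and the target condition number. Finally, we apply these results to the preconditioned residual loss of the finite element operator network (FEONet). For a single matrix in this loss, order $N\log N$ nonzero entries are necessary and sufficient for a mesh-independent condition number.
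\end{abstract}

\section{Introduction}\label{sec:intro}

Operator networks replace repeated numerical solves of a parametric PDE by evaluations of a trained map from data to solutions \cite{DeepONet,FNO}. The finite element operator network (FEONet) of Lee, Ko and Hong \cite{FEONet} learns such a map without solution data. It predicts the $N$ coefficients $\alpha$ of a finite element function and is trained on the residual $A\alpha-F$ of the Galerkin equations.

Hong, Ko and Lee \cite{HKL} analyzed this method under mesh refinement. Their bounds for the approximation and generalization errors contain powers of the condition number $\kappa(A)\simeq h^{-2}$. As a remedy, they multiplied the residual by a sparse approximate inverse (SPAI) $M$ of $A$ \cite{ChowSaad}, so that $\kappa(MA)$ takes the place of $\kappa(A)$. Refinement also makes the network itself expensive. For this reason Ko, Kim and Shin \cite{SparseFEONet} introduced sparse networks with input $F$, and showed that products of locally connected layers can represent $A^{-1}$. Both developments lead to the same question. How sparse can an approximation of $F\mapsto A^{-1}F$ be, if its quality must not deteriorate as $h\to0$?

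Much is known about upper bounds. Multilevel preconditioners \cite{BPX,Oswald} are linear networks with $O(N)$ connections and depth $O(\log N)$. They have inspired architectures \cite{MgNet}, and multigrid cycles have recently been used inside residual losses \cite{WMZ}; see also \cite{BDO,BDDO} on the choice of residual norms and on preconditioned training. Wavelet bases improve sparse approximate inverses \cite{CTW}, multiscale orderings give approximate Cholesky factors that are sparse up to logarithmic factors \cite{SKO}, and networks can emulate iterative solvers \cite{DMU}. In the other direction, a fixed number of local layers cannot approximate $A^{-1}$ uniformly in $h$ \cite{Fanaskov}. That argument does not apply once long connections or coarse variables are allowed. To our knowledge, no superlinear lower bound was available for such networks at any depth $L\ge2$. In particular, it had not been excluded that a well-trained shallow network with $O(N)$ connections could do the work of multigrid.

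The purpose of this paper is to answer the question for the problem
\begin{equation}\label{pde}
-\operatorname{div}(\aaa(x)\nabla u)+\bb(x)\cdot\nabla u+c(x)u=f\quad\text{in }D,\qquad u=0\quad\text{on }\partial D,
\end{equation}
on quasi-uniform meshes. Our main result, Theorem \ref{thm:main}, gives the order of the least number of connections with which a network of depth $L$ attains the condition number $K$. For $K$ between a fixed constant and $N^{1/d}$, the first cases are as follows, where $\log^*$ is the iterated logarithm.
\begin{center}
\begin{tabular}{lcccc}
\toprule
depth & $1$ (linear, $d\le3$) & $2$ & $3$ & $4$ and $5$\\
\midrule
least size & $\dfrac{N^2}{K^{d/2}}$ & $N\dfrac{\log N}{\log K}$ & $N\Big(1+\log\dfrac{\log N}{\log K}\Big)$ & $N(1+\log^*N-\log^*K)$\\
\bottomrule
\end{tabular}
\end{center}
For $L\ge2$ the lower bounds assume nothing about locality, the size of the weights or Lipschitz constants, and each neuron may be any continuous function of its arguments. The matching networks are linear. Thus nonlinearity saves at most a constant factor.

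These slowly growing functions are familiar from circuit complexity. They describe superconcentrators \cite{DDPW,Pudlak}, range queries and prefix computations \cite{Yao,CFL}, and encoders of good codes \cite{Gal,DruckerLi}. We borrow two ideas from that literature: the search for gaps in the degree sequence of a small circuit \cite{DDPW,Pudlak,RazShpilka}, and recursive shortcuts for reducing depth \cite{Yao,CFL}. The lower bounds there start from exact algebraic or combinatorial properties of the computed function. A preconditioner is constrained only by two norm inequalities, and none of its entries is prescribed. The main new step is to derive a connectivity property from these inequalities alone (Proposition \ref{prop:sep}).

Section \ref{sec:frame} fixes the setting and collects the finite element estimates that we need. Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:upper} shows that multilevel iterations can be rewritten exactly at any depth $L\ge2$, and deduces the main theorem. Section \ref{sec:loss} returns to the preconditioned loss of \cite{HKL}, and the last section lists the questions that remain.

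\section{Framework for sparse finite element operator networks}\label{sec:frame}

Let $D\subset\R^d$, $d\ge1$, be a bounded Lipschitz polytope. We assume that $\aaa\in L^\infty(D)^{d\times d}$ is symmetric and uniformly elliptic, that $\bb\in W^{1,\infty}(D)^d$ and $c\in L^\infty(D)$, and that $c-\frac12\operatorname{div}\bb\ge0$. Then
\[
B[u,v]=\int_D\big(\aaa\nabla u\cdot\nabla v+(\bb\cdot\nabla u)v+cuv\big)\dx
\]
is bounded and coercive on $H^1_0(D)$. Functions in $H_0^1(D)$ are extended by zero to $\R^d$.

We write $|\cdot|$ for the Euclidean norm. For a matrix, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_{\rm F}$ the Frobenius norm, $\sigma_1\ge\sigma_2\ge\cdots$ the singular values and $\nnz$ the number of nonzero entries. For an injective, possibly rectangular matrix $X$, we put $\kappa(X)=\max_{|y|=1}|Xy|/\min_{|y|=1}|Xy|$. Logarithms are to base two.

\subsection{Finite element operator networks}

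Let $\V_h\subset H^1_0(D)$ be the Lagrange space of a fixed degree on a shape-regular, quasi-uniform simplicial mesh of maximal diameter $h$. Its interior nodes are $x_1,\dots,x_N$, where $N\simeq h^{-d}$, and its nodal basis is $\phi_1,\dots,\phi_N$. We assume throughout that $h$ is sufficiently small. Unless stated otherwise, constants depend only on $D$, the coefficients, the degree and the mesh constants. In particular, they are independent of $h$ and of the parameters $L$ and $K$ below.

After a convenient scaling, the Galerkin equations read
\[
A\alpha^*=F,\qquad A_{ij}=h^{2-d}B[\phi_j,\phi_i],\qquad F_i=h^{2-d}\int_Df\phi_i\dx .
\]
For loads depending on a random parameter $\omega$, the FEONet minimizes
\begin{equation}\label{loss}
\EE_\omega\,\big|M\big(A\alpha(\omega)-F(\omega)\big)\big|
\end{equation}
over a class of networks $\alpha$. Here $M=I$ in the original method, and $M$ is a SPAI in the preconditioned version of \cite{HKL}.

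Put $S=\frac12(A+A^T)$, and define the energy norm $\|\alpha\|_S=|S^{1/2}\alpha|$ and its dual $\|F\|_*=|S^{-1/2}F|$. For $v=\sum\alpha_i\phi_i$ we have the standard relations
\begin{equation}\label{norms}
|\alpha|^2\simeq h^{-d}\|v\|_{L^2}^2,\qquad \|\alpha\|_S^2\simeq h^{2-d}\|\nabla v\|^2_{L^2},\qquad h|\alpha|\lesssim\|\alpha\|_S\lesssim|\alpha|.
\end{equation}
There is also a constant $c_1\ge1$, equal to $1$ when $\bb=0$, such that
\begin{equation}\label{lax}
\alpha^TA\alpha=\|\alpha\|_S^2,\qquad \|\alpha\|_S\le\|A\alpha\|_*\le c_1\|\alpha\|_S,\qquad\text{and hence}\qquad F^TA^{-1}F\ge c_1^{-2}\|F\|_*^2 .
\end{equation}

\subsection{Estimates for finite element matrices}

We treat two residual norms together by setting
\[
J_1=S^{-1/2},\qquad J_2=A^{-1}.
\]
Applied to a residual, $J_1$ measures the $H^1$ error and $J_2$ the $L^2$ error.

Tile $\R^d$ by half-open cubes $U$ of side $H\ge h$. Each cube contains $O((H/h)^d)$ nodes. Let $Q_H$ be the orthogonal projection of $\R^N$ that averages over the nodes of each cube. The elements touching $U$ lie in the closed concentric cube $3U$. Norm equivalence on these elements and Poincar\'e's inequality on $3U$ give
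\begin{equation}\label{poincare}
|(I-Q_H)\alpha|\lesssim (H/h)\|\alpha\|_S .
\end{equation}

The lower bounds for depth $L\ge2$ use the PDE only through the next lemma.

\begin{lemma}\label{lem:fem}
There is a constant $t_0\ge1$ such that the following holds for $s=1,2$.
\begin{enumerate}[(i)]
\item $\sigma_j(J_s)\lesssim(N/j)^{s/d}$ for $1\le j\le N$.
\item Let $G\subset\{1,\dots,N\}$ satisfy $|G|\ge N/2$, and let $r$ be a positive integer with $t=N/r\ge t_0$. Then there is $\Psi\in\R^{N\times5r}$, with orthonormal columns supported on disjoint subsets of $G$, such that
\[
|\Psi_{ij}|\lesssim t^{-1/2}\qquad\text{and}\qquad |J_s\Psi y|\gtrsim t^{s/d}|y|\quad\text{for all }y\in\R^{5r}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{norms} and min--max comparison with the Dirichlet Laplacian of a cube containing $D$, the $j$-th smallest eigenvalue of $S$ is $\gtrsim h^2j^{2/d}$. This is the claim for $s=1$. By \eqref{lax}, $J_2=J_1TJ_1$ with $\|T\|\le1$. Hence $\sigma_{2j-1}(J_2)\le\sigma_j(J_1)^2$, which gives the claim for $s=2$.

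(ii) Use cubes of side $H=\delta r^{-1/d}$, with a small constant $\delta$. Once $\delta$ is fixed, we choose $t_0$ so that $H\ge h$. The cubes with $5U\not\subset D$ contain $O(HN)$ nodes in total, which is at most $N/8$ for small $\delta$. For a suitable constant $\delta'$ independent of $\delta$, the cubes with fewer than $\delta'(H/h)^d$ nodes of $G$ contain at most $N/8$ nodes of $G$. The other cubes contain at least $N/4$ nodes, so their number is $\gtrsim H^{-d}=\delta^{-d}r$. For small $\delta$ we can therefore select $5r$ of them, $U_1,\dots,U_{5r}$, such that the cubes $5U_j$ do not overlap. Let the $j$-th column of $\Psi$ be the normalized indicator of the nodes of $G$ in $U_j$. Since $(H/h)^d\simeq t$, the entries are $O(t^{-1/2})$.

Let $F=\Psi y$. Multiply the value of $F$ on the nodes of $G$ in $U_j$ by a cutoff that equals $1$ on $U_j$, vanishes outside $3U_j$ and has gradient $O(1/H)$. Sum over $j$, and let $\alpha$ be the vector of nodal values of the result. Then $F^T\alpha=|y|^2$ and $\|\alpha\|_S^2\lesssim h^{2-d}H^{d-2}t^{-1}|y|^2\simeq t^{-2/d}|y|^2$. Hence $\|F\|_*\gtrsim t^{1/d}|y|$. For $s=2$, use $|F|\,|A^{-1}F|\ge c_1^{-2}\|F\|_*^2$, which follows from \eqref{lax}.
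\end{proof}

\subsection{Networks and preconditioners}

\begin{definition}
A \emph{network} is a finite directed acyclic graph with disjoint sets of \emph{inputs}, which have no incoming edges, and \emph{outputs}, which have no outgoing edges. Inputs and outputs are called \emph{terminals}, and the other vertices are \emph{hidden}. Each vertex other than an input evaluates a continuous real function of the values at its predecessors. The \emph{size} is the number of edges, and the \emph{depth} is the largest number of edges on a directed path. The network is \emph{linear} if all vertex functions are linear.
\end{definition}

A feed-forward network with $L$ weight matrices and any continuous activation has depth at most $L$, and its size is the number of nonzero weights. A product of $L$ matrices is a linear network whose size is their total number of nonzero entries. Skip connections and multiplicative units are also allowed. A shared weight is counted each time it is used, so size measures the cost of an evaluation. Unless stated otherwise, there are $N$ inputs and $N$ outputs, and $\RR:\R^N\to\R^N$ denotes the realized map.

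\begin{definition}
Let $K\ge4$ and $s\in\{1,2\}$. A network is \emph{$(K,s)$-admissible} if, for some $\tau>0$,
\begin{equation}\label{adm}
F^T\RR(F)\ge\tau|J_sF|^2\qquad\text{and}\qquad |J_s^{-T}\RR(F)|\le K\tau|J_sF|\qquad\text{whenever }|F|=1 .
\end{equation}
A $(K,1)$-admissible network is called a \emph{$K$-preconditioner}. A network is a \emph{$\theta$-solver} if
\[
\|\RR(F)-A^{-1}F\|_S\le\theta\|A^{-1}F\|_S\qquad\text{whenever }|F|=1.
\]
\end{definition}

For $s=1$, the conditions \eqref{adm} read $F^T\RR(F)\ge\tau\|F\|_*^2$ and $\|\RR(F)\|_S\le K\tau\|F\|_*$. If $A$ and $\RR$ are symmetric positive definite matrices, they say exactly that $\lambda_{\max}(\RR A)/\lambda_{\min}(\RR A)\le K$.

Solvers are a special case. By \eqref{lax}, a $\theta$-solver with $\theta<1/c_1$ satisfies $F^T\RR(F)\ge(1-c_1\theta)\|A^{-1}F\|_S^2$ and $\|\RR(F)\|_S\le2\|F\|_*$. It is therefore a $K$-preconditioner with
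\begin{equation}\label{solverK}
K=4c_1^2/(1-c_1\theta).
\end{equation}
Taking $F$ to be plus or minus a coordinate vector in \eqref{adm} shows that no output is constant. Thus the size $W$ of any admissible network satisfies
\begin{equation}\label{trivial}
W\ge N.
\end{equation}

\subsection{The growth functions}

For integers $x\ge2$ define
\[
g_1(x)=2x,\qquad g_{q+1}(x)=g_q^{\circ x}(x),
\]
where $g^{\circ j}$ is the $j$-th iterate of $g$. Thus $g_2(x)=x2^x$. By induction, $g_q(x)$ increases in both $q$ and $x$, and $g_q(x)\ge\max\{2x,x+q\}$. For $K\ge4$ we put
\begin{equation}\label{lambda}
\begin{gathered}
\lambda_1(N,K)=\lceil NK^{-d/2}\rceil,\qquad \lambda_2(N,K)=\lceil\log N/\log K\rceil,\\
\lambda_L(N,K)=\min\big\{j\ge1:\ g_{\lfloor L/2\rfloor}^{\circ j}(\lceil\log K\rceil)\ge\log N\big\}\qquad(L\ge3).
\end{gathered}
\end{equation}
For fixed $K$ we have $\lambda_3\simeq\log\log N$ and $\lambda_4=\lambda_5\simeq\log^*N$. The definitions also give
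\begin{equation}\label{square}
\lambda_L(N,K)\le2\lambda_L(N,K^2)\qquad(L\ge2).
\end{equation}
Our inverse Ackermann function is $\mathfrak a(N)=\min\{q\ge2:g_q(2)\ge\log N\}$.

\section{Lower bounds for the size of a network}\label{sec:lower}

A very thin set of nodes can carry a load that is close, in a negative norm, to a load that is spread out. This is the capacity effect known from perforated domains \cite{RauchTaylor}. We shall find in any small network two such sets, one of inputs and one of outputs, that communicate through only a few hidden vertices. We first show that this is incompatible with \eqref{adm}.

\subsection{A separation principle}

Set $\gamma=1/(4d)$, and let $\one_G$ denote the indicator vector of $G$. All random vectors below take finitely many values.

\begin{definition}
A random vector $\zeta\in\R^N$ has \emph{type $(v,n)$} if the matrix $\EE\,\zeta\zeta^T$ has diagonal entries at most $v$ and at most $n$ nonzero entries in each row. A random vector $\xi$ is \emph{$(\eps,t)$-close to $\one_G$} if $\xi-\one_G$ is a finite sum of random vectors of types $(v_j,n_j)$, where $1\le n_j\le t$ and
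\[
\sum_j v_j^{1/2}(n_j/t)^\gamma\le\eps .
\]
\end{definition}

\begin{lemma}\label{lem:noise}
Let $G,r,t,\Psi$ be as in Lemma \ref{lem:fem}, and obtain $J'$ from $J_s$ by replacing its $r$ largest singular values by zero. If $\xi$ is $(\eps,t)$-close to $\one_G$, then
\[
\EE\,\|J'\diag(\xi-\one_G)\Psi\|_{\rm F}^2\lesssim\eps^2\,r\,t^{2s/d}.
\]
\end{lemma}

\begin{proof}
Let $\zeta$ have type $(v,n)$ with $1\le n\le t$, and let $Z=\EE[\diag(\zeta)\Psi\Psi^T\diag(\zeta)]$. This positive semidefinite matrix is the entrywise product of $\EE\,\zeta\zeta^T$ and $\Psi\Psi^T$. Its entries are $O(v/t)$, and at most $n$ of them are nonzero in each row. Hence $\|Z\|\lesssim vn/t$. Moreover, $\tr Z\le5rv$.

Let $j=\lfloor r\sqrt{t/n}\rfloor$. By Lemma \ref{lem:fem}(i), every eigenvalue of $J'^TJ'$ is $O(t^{2s/d})$, and all but $j$ of them are $\lesssim(N/(j+1))^{2s/d}\le t^{2s/d}(n/t)^{s/d}$. Computing the trace in an eigenbasis of $J'^TJ'$, we get
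\[
\EE\,\|J'\diag(\zeta)\Psi\|_{\rm F}^2=\tr(J'^TJ'Z)\lesssim t^{2s/d}\big(j\|Z\|+(n/t)^{s/d}\tr Z\big)\lesssim v\,(n/t)^{2\gamma}\,r\,t^{2s/d}.
\]
Minkowski's inequality completes the proof.
\end{proof}

The next proof uses the Borsuk--Ulam theorem, as in the theory of nonlinear widths \cite{DHM}. It states that a continuous map into $\R^r$ from the unit sphere of a Euclidean space of dimension greater than $r$ takes the same value at some pair of antipodal points.

\begin{proposition}[Separation principle]\label{prop:sep}
There is a constant $\eps_0\in(0,1]$ with the following property. Let $|G|\ge N/2$, let $r$ be a positive integer with $t=N/r\ge t_0$, and let $R$ be a set of at most $r$ hidden vertices of a network. Suppose that there are random vectors $\xi,\eta$, possibly dependent, such that
\begin{enumerate}[(a)]
\item both are $(\eps_0/K,t)$-close to $\one_G$;
\item for every outcome, each path from an input $i$ with $\xi_i\ne0$ to an output $i'$ with $\eta_{i'}\ne0$ meets $R$.
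\end{enumerate}
Then the network is not $(K,s)$-admissible.
\end{proposition}

\begin{proof}
Write $J=J_s$. Let $Y$ be the matrix obtained by stacking $J'\diag(\xi-\one_G)\Psi$ and $J'\diag(\eta-\one_G)\Psi$. By Lemma \ref{lem:noise}, we can fix an outcome for which
\[
\sigma_{r+1}(Y)\le r^{-1/2}\|Y\|_{\rm F}\lesssim(\eps_0/K)\,t^{s/d}.
\]
We impose at most $3r$ linear conditions on $y\in\R^{5r}$. Namely, $y$ is orthogonal to the first $r$ right singular vectors of $Y$, and
\[
(J-J')\diag(\xi-\one_G)\Psi y=(J-J')\diag(\eta-\one_G)\Psi y=0 .
\]
These conditions define a subspace of dimension at least $2r$. For $y$ in this subspace, put
\[
F^0=\Psi y,\qquad F=\diag(\xi)F^0,\qquad F'=\diag(\eta)F^0 .
\]
Since $F^0$ is supported in $G$, both $|J(F-F^0)|$ and $|J(F'-F^0)|$ are at most $\sigma_{r+1}(Y)|y|$. By Lemma \ref{lem:fem}(ii), this is at most $|JF^0|/(4K)$ if $\eps_0$ is small enough. Consequently,
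\begin{equation}\label{near}
|JF|\ge\tfrac34|JF^0|\qquad\text{and}\qquad |J(F-F')|\le\frac{2}{3K}|JF| .
\end{equation}
In particular, $y\mapsto F$ is injective, so these loads $F$ form a space of dimension greater than $r$. The Borsuk--Ulam theorem provides such a load with $|F|=1$ for which each vertex of $R$ has the same value on the inputs $F$ and $-F$.

Let $w=\RR(F)-\RR(-F)$. If a vertex other than an input takes different values on $F$ and $-F$, then so does one of its predecessors. Hence every output $i'$ with $w_{i'}\ne0$ is reached by a path that avoids $R$ and starts at an input $i$ with $F_i\ne0$. By (b), $\eta_{i'}=0$. Therefore $F'^Tw=0$. If \eqref{adm} held, we could apply it to $F$ and $-F$ and use \eqref{near} to obtain
\[
2\tau|JF|^2\le F^Tw=(F-F')^Tw\le|J(F-F')|\,|J^{-T}w|\le\tfrac43\tau|JF|^2,
\]
which is impossible.
\end{proof}

\subsection{Networks of depth two}

We assign each hidden vertex of small degree at random to the inputs or to the outputs, in the spirit of Hansel's argument \cite{Hansel}. The threshold for the degree is chosen so that the resulting correlations are summable over the scales.

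\begin{theorem}\label{thm:two}
Every $(K,s)$-admissible network of depth at most two has size $W\gtrsim N\lambda_2(N,K)$.
\end{theorem}

\begin{proof}
A hidden vertex that lies on no path from an input to an output is constant or irrelevant, and can be eliminated. We subdivide every edge from an input to an output. The size is now $W'\le2W$, and each edge joins a terminal to a hidden vertex. Put
\[
\rho=\max\{2t_0,(4K/\eps_0)^{1/\gamma}\},\qquad \beta=\lfloor\log N/\log\rho\rfloor .
\]
We shall show that $6W'>\beta N$. Since $\log\rho\simeq\log K$, this and \eqref{trivial} prove the theorem. Suppose instead that $6W'\le\beta N$. In particular, $\beta\ge1$.

\emph{Choice of a scale.} A hidden vertex has \emph{class} $b\ge1$ if its degree, counting both incoming and outgoing edges, lies in $(\rho^{b-1},\rho^b]$. Let $e_b(i)$ count the edges that join class $b$ to the input $i$ or the output $i$. Then $\sum_{b,i}e_b(i)=W'$. For $1\le p\le\beta$, call the index $i$ \emph{$p$-bad} if
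\[
\sum_{b=p-j}^pe_b(i)\ge j+1\qquad\text{for some }0\le j<p .
\]
An index $i$ is $p$-bad for at most $\sum_be_b(i)$ values of $p$. To see this, take the largest such $p$ with a corresponding interval $[p-j,p]$, and repeat with the values below $p-j$. The intervals so obtained are disjoint and cover all bad values, and each contains at most as many integers as the sum of $e_b(i)$ over it.

Let $R_p$ be the set of hidden vertices of class greater than $p$. There are at most $\rho^{1-b}\sum_ie_b(i)$ vertices of class $b$, so $\sum_{p\ge1}\rho^p|R_p|\le2W'$. By averaging, some $1\le p\le\beta$ satisfies
\[
\#\{i: i\text{ is $p$-bad}\}+\rho^p|R_p|\le3W'/\beta\le N/2 .
\]
Fix this $p$. Let $G$ consist of the indices that are not $p$-bad, and put $R=R_p$ and $r=\lceil N\rho^{-p}\rceil$. Then $|G|\ge N/2$ and $|R|\le r$. As $\rho^p\le N$, we also have $t=N/r\ge\rho^p/2\ge t_0$.

\emph{The random vectors.} Give the hidden vertices $v\notin R$ independent uniform signs $\epsilon_v$, and define
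\[
\xi_i=\one_G(i)\prod_{\substack{v\notin R\\ v\text{ adjacent to input }i}}(1+\epsilon_v),\qquad
\eta_i=\one_G(i)\prod_{\substack{v\notin R\\ v\text{ adjacent to output }i}}(1-\epsilon_v).
\]
No vertex has both signs, so condition (b) of Proposition \ref{prop:sep} holds.

Let $\xi^{(j)}$ be defined like $\xi$, keeping only the factors whose class lies in $[p-j,p]$. For $i\in G$ there are at most $j$ such factors. Thus $\xi^{(0)}=\one_G$, $\xi^{(p-1)}=\xi$ and $\EE(\xi_i^{(j)})^2\le2^j$. Consider $\zeta^{(j)}=\xi^{(j)}-\xi^{(j-1)}$ for $1\le j<p$. Conditionally on the signs of the classes above $p-j$, each coordinate of $\zeta^{(j)}$ has mean zero and depends only on its neighbors of class $p-j$. It follows that $\EE(\zeta^{(j)}_i)^2\le2^j$, and that $\EE\,\zeta_i^{(j)}\zeta_{i'}^{(j)}=0$ unless $i,i'\in G$ and these inputs have a common neighbor of class $p-j$. Hence $\zeta^{(j)}$ has type $(2^j,j\rho^{p-j})$.

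Now $j\rho^{p-j}/t\le(2/\rho)^j\le1$, and
\[
\sum_{j\ge1}2^{j/2}(2/\rho)^{j\gamma}\le\sum_{j\ge1}(2\rho^{-\gamma})^j\le4\rho^{-\gamma}\le\eps_0/K .
\]
So $\xi$ satisfies condition (a), and the same argument applies to $\eta$. This contradicts admissibility.
\end{proof}

\subsection{Networks of arbitrary depth}

For larger depth we use nested gaps in the degree sequence. The combinatorial part is a variant of the graph lemmas in \cite{DDPW,Pudlak,RazShpilka}. We prove it in full because we need the dependence on $K$ and a constant that is uniform in $L$.

\begin{theorem}\label{thm:deep}
For $L\ge3$, every $(K,s)$-admissible network of depth at most $L$ has size $W\gtrsim N\lambda_L(N,K)$.
\end{theorem}

\begin{proof}
Let $q=\lfloor L/2\rfloor$ and $k=\lceil W/N\rceil$, and fix an integer $n$ with $2^n\ge12+16d$. We shall construct integers $z_0,\dots,z_q$, and we write $a_j=2^{z_j}$. Start with $z_0=g_q^{\circ(k+n_0)}(\lceil\log K\rceil)$. Since $z_0\ge2^{k+n_0}\log K$, a sufficiently large constant $n_0$ ensures that
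\begin{equation}\label{start}
z_0\ge2n,\qquad a_0\ge\max\{8k,\ t_0,\ K/\eps_0\}.
\end{equation}
By \eqref{trivial}, it suffices to prove that $\lambda_L(N,K)\le k+n_0+1+16kn$. Suppose that this fails, so that
\begin{equation}\label{room}
g_q^{\circ(1+16kn)}(z_0)<\log N .
\end{equation}

\emph{Nested gaps.} For an interval $I$, let $e(I)$ be the sum of the degrees of the hidden vertices $v$ with $\log\deg v\in I$. The sum of all degrees is at most $2kN$. We claim that there are intervals $I_1\supset\dots\supset I_q$ in $(0,\log N)$ with
\begin{equation}\label{gaps}
I_j=\big(z_j,\ g_{q+1-j}^{\circ n}(z_j)\big],\qquad z_j\ge2z_{j-1},\qquad a_1\cdots a_{j-1}\,e(I_j)\le2^{-j-2}N .
\end{equation}
For $j=1$, consider the $16k$ consecutive intervals of the form $(z,g_q^{\circ n}(z)]$ that start at $g_q(z_0)$. They lie below $\log N$ by \eqref{room}, and one of them has $e(I)\le N/8$.

Given $I_j$ with $j<q$, put $p=q-j$ and $y=g_{p+1}(z_j)$. Then $y\ge z_ja_j\ge\max\{2z_j,2na_j\}$. The $2a_j$ consecutive intervals of the form $(z,g_p^{\circ n}(z)]$ that start at $y$ therefore end at or below $g_p^{\circ y}(y)=g_{p+1}^{\circ2}(z_j)$. So they lie in $I_j$. One of them has $e(I)\le e(I_j)/(2a_j)$, and we take it as $I_{j+1}$. This proves the claim.

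\emph{Removing vertices.} Put $a=a_q$. The right endpoint of $I_q$ is $2^nz_q$, so $a^{2^n}\le N$. Let $R$ be the set of hidden vertices of degree greater than $a^{2^n}$, and let $r=\lceil Na^{1-2^n}\rceil$. By \eqref{start},
\[
|R|\le2kNa^{-2^n}\le r,\qquad t=N/r\ge a^{2^n-2}\ge t_0 .
\]
Call a terminal \emph{bad} if its degree exceeds $a_0$. Call it bad also if, for some $1\le j\le q$, a walk in the undirected graph leads from it through hidden vertices $v_1,\dots,v_j$ with $\deg v_i\le a_i$ for $i<j$ and $\log\deg v_j\in I_j$. At most $2kN/a_0\le N/4$ terminals are of the first kind. Counting the walks backwards from $v_j$, we see from \eqref{gaps} that at most $\sum_ja_1\cdots a_{j-1}e(I_j)\le N/4$ are of the second kind. Let $G$ be the set of indices $i$ for which neither the input $i$ nor the output $i$ is bad. Then $|G|\ge N/2$.

\emph{Counting the remaining paths.} Say that an input and an output, both with indices in $G$, are \emph{linked} if a path joins them and avoids $R$. Such a path has at most $L-1\le2q$ hidden vertices. For $j\le q$, its $j$-th hidden vertex from either end has degree at most $a_j$. Indeed, the logarithm of this degree is at most $\sup I_q\le\sup I_j$, and by induction on $j$ it cannot lie in $I_j$, because the terminal is not bad.

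Every hidden vertex of the path is among the first $q$ from one of the two ends. Moreover, $z_j\ge2z_{j-1}$ gives $a_0a_1\cdots a_q\le a^2$ and $2q+1\le a$. Summing over the possible lengths of the path, we find that each terminal is linked to at most
\[
(2q+1)\,a_0(a_1\cdots a_q)^2\le a^5=:\Delta
\]
others.

\emph{The random vectors.} Select each input of $G$ independently with probability $1/(2\Delta)$. Put $\xi_i=2\Delta$ for the selected inputs and $\xi_i=0$ otherwise. For $i\in G$, let $\mathcal E_i$ be the event that the output $i$ is linked to no selected input. Its probability is at least $1/2$. Let $\eta_i$ be the indicator of $\mathcal E_i$ divided by this probability, and put $\eta_i=0$ for $i\notin G$. Condition (b) of Proposition \ref{prop:sep} holds by construction.

Both vectors have mean $\one_G$ and coordinate variances at most $2\Delta$. The coordinates of $\xi$ are independent. Two coordinates of $\eta$ are independent unless the outputs are linked to a common input. Hence $\xi-\one_G$ and $\eta-\one_G$ have type $(2\Delta,\Delta^2)$. Finally, $\Delta^2\le t$ and
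\[
(2\Delta)^{1/2}(\Delta^2/t)^\gamma\le a^{3+(12-2^n)\gamma}\le a^{-1}\le\eps_0/K .
\]
So condition (a) holds too, which contradicts admissibility.
\end{proof}

\subsection{A single sparse matrix}

A linear network of depth one is a classical sparse approximate inverse. Here a direct argument gives the sharp exponent.

\begin{theorem}\label{thm:one}
Let $d\le3$. If a matrix $X$ is a $K$-preconditioner, then $\nnz X\gtrsim N\lambda_1(N,K)$.
\end{theorem}

\begin{proof}
Write $\nnz X=kN$, where $1\le k\le N$. We must show that $k\gtrsim NK^{-d/2}$. Scale $X$ so that $\tau=1/K$ in \eqref{adm}. Then $X=J_1TJ_1$ with $\|T\|\le1$.

Use cubes of side $H=Ck^{1/d}h$, with a large constant $C$. If $H>1$, then $k\gtrsim N$ and we are done. Otherwise discard the indices whose row or column has more than $8k$ nonzero entries, and then discard the cubes with fewer than $128k$ remaining nodes. For large $C$ each step removes at most $N/4$ indices, so a set $G$ with $|G|\ge N/2$ remains.

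Let $\Pi$ be the coordinate projection onto $G$. Let $Q$ be the orthogonal projection onto the vectors that are supported in $G$ and constant on the part of $G$ in each cube. Put $Z=\Pi-Q$ and $\widehat X=\Pi X\Pi$. By the Cauchy--Schwarz inequality, $|Qy|\le|y|/4$ whenever $y$ has at most $8k$ nonzero entries. Hence $\|Q\widehat X\|_{\rm F}$ and $\|\widehat XQ\|_{\rm F}$ are at most $\|\widehat X\|_{\rm F}/4$. The identity $\widehat X=Q\widehat X+Z\widehat XQ+ZXZ$ now gives $\|\widehat X\|_{\rm F}\le2\|ZXZ\|_{\rm F}$.

The mean is the best constant approximation, so $|Z\alpha|\le|(I-Q_H)\alpha|$. By \eqref{poincare} and Lemma \ref{lem:fem}(i), $\sigma_j(ZJ_1)\lesssim\min\{k,N/j\}^{1/d}$. H\"older's inequality for Schatten norms and $d\le3$ yield
\[
\|\widehat X\|_{\rm F}^2\le4\sum_j\sigma_j(ZJ_1)^4\lesssim Nk^{4/d-1}.
\]
Let $F$ be a column of the matrix $\Psi$ in Lemma \ref{lem:fem}(ii) with $r=1$. Then
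\[
N^{2/d}/K\lesssim F^T\widehat XF\lesssim N^{-1}(kN)^{1/2}\|\widehat X\|_{\rm F}\lesssim k^{2/d}.\qedhere
\]
\end{proof}

\section{Sharp size estimates for preconditioners and solvers}\label{sec:upper}

We now construct networks that attain these bounds. We start from a classical preconditioner and then reduce its depth without changing its matrix.

\subsection{A multilevel preconditioner}

Our meshes need not be nested. We therefore use the preconditioner of Bramble, Pasciak and Xu \cite{BPX} on auxiliary Cartesian grids, as in \cite{KY,Xu}. The method of this subsection is standard \cite{Oswald}; we include the proof to record the effect of omitting levels.

Let $H_l=4^lh$, and let $l_*$ be the least $l$ with $H_l>\operatorname{diam}D$. Then $4^{l_*}\simeq N^{1/d}$, and $1\le l_*\le\log N$ for small $h$. Put $V_0=\V_h$. For $l\ge1$, let $V_l$ be spanned by the multilinear hat functions of the grid $H_l\mathbb Z^d$ whose supports lie in $\overline D$. Then $V_1\supset V_2\supset\dots\supset V_{l_*}=\{0\}$. Let $p_l$ be the matrix of nodal interpolation from $V_l$ into $V_{l-1}$, and set $P_0=I$ and $P_l=p_1\cdots p_l$. Each row of $P_l$ has at most $2^d$ nonzero entries. For $\{0,l_*\}\subset\II\subset\{0,\dots,l_*\}$ define
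\[
\BB_\II=\sum_{l\in\II}4^{(2-d)l}P_lP_l^T .
\]

\begin{lemma}\label{lem:bpx}
If consecutive elements of $\II$ differ by at most $\nu$, then $16^{-\nu}\|F\|_*^2\lesssim F^T\BB_\II F\lesssim\|F\|_*^2$. In particular, $\BB_\II$ is a $C_016^\nu$-preconditioner for a constant $C_0\ge1$.
\end{lemma}

\begin{proof}
Let $I_h$ be nodal interpolation into $\V_h$, and let $v=\sum\alpha_i\phi_i$. By the formula for minimum norm solutions, $\alpha^T\BB_\II^{-1}\alpha$ is the minimum of $\sum4^{(d-2)l}|y_l|^2$ over all representations $\alpha=\sum_{l\in\II}P_ly_l$. In view of \eqref{norms}, we must show that
\begin{equation}\label{split}
\|\nabla v\|_{L^2}^2\lesssim\min\Big\{\sum_{l\in\II}H_l^{-2}\|v_l\|_{L^2}^2:\ v_l\in V_l,\ v=\sum_{l\in\II}I_hv_l\Big\}\lesssim16^\nu\|\nabla v\|_{L^2}^2 .
\end{equation}

For $1\le l\le m$, the inverse inequalities in $H^{3/4}(\R^d)$ and $H^{5/4}(\R^d)$ give
\[
|(\nabla v_l,\nabla v_m)|\le|v_l|_{H^{3/4}}|v_m|_{H^{5/4}}\lesssim(H_l/H_m)^{1/4}\,H_l^{-1}\|v_l\|_{L^2}\,H_m^{-1}\|v_m\|_{L^2}.
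\]
Summing over $l$ and $m$, we obtain
\begin{equation}\label{cs}
\Big\|\nabla\sum_{l\ge1}v_l\Big\|_{L^2}^2\lesssim\sum_{l\ge1}H_l^{-2}\|v_l\|_{L^2}^2 .
\end{equation}
Local $W^{1,\infty}$ interpolation bounds and inverse estimates show that, for $w\in V_1$,
\begin{equation}\label{interp}
\|\nabla I_hw\|_{L^2}+h^{-1}\|w-I_hw\|_{L^2}\lesssim\|\nabla w\|_{L^2}.
\end{equation}
Together with the inverse inequality for $v_0$, these estimates prove the first half of \eqref{split}.

For the second half, let $\widetilde\Pi_lv$ be the continuous piecewise multilinear function whose value at $z\in H_l\mathbb Z^d$ is the mean of $v$ over the cube of side $H_l$ centered at $z$. This operator is local, $L^2$-bounded and exact for affine functions. Splitting the Fourier transform $\widehat v$ at frequency $1/H_l$ gives
\[
\|v-\widetilde\Pi_lv\|_{L^2}^2\lesssim\int_{\R^d}\min\{1,H_l^4|\mu|^4\}\,|\widehat v(\mu)|^2\,{\rm d}\mu .
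\]
Obtain $\Pi_lv\in V_l$ by dropping the hat functions that do not belong to $V_l$. The $L^2$ norm of the dropped part is bounded by a constant times the $L^2$ norm of $v$ on $\{\dist(\cdot,\partial D)\le2\sqrt d\,H_l\}$. Summing the geometric series in $l$ and using Hardy's inequality, we find
\begin{equation}\label{jackson}
\sum_{l\ge1}H_l^{-2}\|v-\Pi_lv\|_{L^2}^2\lesssim\|\nabla v\|_{L^2}^2+\|v/\dist(\cdot,\partial D)\|_{L^2(D)}^2\lesssim\|\nabla v\|_{L^2}^2 .
\end{equation}
Let $l'$ denote the successor of $l$ in $\II$. For $l\in\II$ with $0<l<l_*$, put $v_l=\Pi_lv-\Pi_{l'}v$. These functions sum to $w=\Pi_{0'}v$, and we put $v_0=v-I_hw$. Since $H_{l'}\le4^\nu H_l$, \eqref{jackson} bounds both $\sum_{l>0}H_l^{-2}\|v_l\|_{L^2}^2$ and $h^{-2}\|v-w\|_{L^2}^2$ by $O(16^\nu\|\nabla v\|_{L^2}^2)$. By \eqref{interp} and \eqref{cs}, the same bound holds for $h^{-2}\|w-I_hw\|_{L^2}^2$. This proves \eqref{split}.
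\end{proof}

\subsection{Depth reduction for multilevel networks}

\begin{definition}
A linear network $\NN$ is \emph{multilevel}, with constant $\Gamma$, if each vertex has a level $l\in\{0,\dots,l_*-1\}$ and a position in $\overline D$ such that
\begin{enumerate}[(i)]
\item the terminals have level $0$;
\item each ball of radius $H_l$ contains at most $\Gamma$ vertices of level $l$;
\item an edge starting at level $l$ changes the level by at most $1$ and the position by at most $\Gamma H_l$;
\item each path contains at most $\Gamma$ vertices of any one level.
\end{enumerate}
We write $\NN_{<a}$ for the network obtained by deleting all vertices of level at least $a$.
\end{definition}

The matrix $\BB_\II$ is realized by a multilevel network with $\Gamma\lesssim1$. Take two copies of the basis of each $V_l$. Connect the first copies by the matrices $p_l^T$ and the second copies by the matrices $p_l$. For $l\in\II$, connect the first copy of level $l$ to the second by $4^{(2-d)l}I$.

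The following theorem adapts the recursive shortcuts of \cite{Yao,CFL} to the levels of such a network.

\begin{theorem}[Depth reduction]\label{thm:reduce}
Let $\NN$ be a multilevel network, and allow constants to depend on $\Gamma$.
\begin{enumerate}[(i)]
\item The matrix of $\NN$ is realized by a linear network of depth at most two and size $O(Nl_*)$.
\item Let $L\ge3$, $a\ge2$ and $j\ge1$ satisfy $g_{\lfloor L/2\rfloor}^{\circ j}(a)\ge l_*$. Suppose that the matrix of $\NN_{<a}$ has $O(N)$ nonzero entries, as is always the case for $a=2$. Then the matrix of $\NN$ is realized by a linear network of depth at most $L$ and size $O(Nj)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The weight of a path is the product of its edge weights. For $0\le l<m$ we define three matrices by summing the weights of the following paths between given endpoints.
\begin{itemize}
\item $T(l,m)$: paths from level $l$ to level $l$, including trivial ones, with all levels less than $m$.
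\item $T^\uparrow(l,m)$: paths from level $l$ to level $m$, with all levels except the last less than $m$.
\item $T^\downarrow(l,m)$: paths from level $m$ to level $l$, with all levels except the first less than $m$.
\end{itemize}
We set $T^\uparrow(l,l)=T^\downarrow(l,l)=I$. The matrix of $\NN_{<m}$ is a submatrix of $T(0,m)$, and $\NN_{<m}=\NN$ for $m\ge l_*$.

Let $l=l_0<l_1<\dots<l_u=m$. A path counted by $T(l,m)$ has its highest level in exactly one interval $[l_i,l_{i+1})$. It visits level $l_i$, because levels change by at most one along an edge. Cutting it at the first and last such visits gives the identity
\begin{equation}\label{paths}
T(l,m)=\sum_{i=0}^{u-1}T^\downarrow(l,l_i)\,T(l_i,l_{i+1})\,T^\uparrow(l,l_i).
\end{equation}

There are $O(N4^{-dl})$ vertices of level $l$, each with a bounded number of successors. A path whose levels are at most $m$ moves a distance at most $\Gamma^2\sum_{i\le m}H_i\lesssim H_m$. Such paths therefore join a given vertex to only $O(1)$ vertices of level $m$ and $O(4^{d(m-l)})$ vertices of level $l$. Hence
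\begin{align}
\nnz T^\uparrow(l,m)+\nnz T^\downarrow(l,m)+\nnz\big(T^\downarrow(l,m)T(m,m+1)\big)&\lesssim N4^{-l}&&(l\le m),\label{nnz1}\\
\nnz T(l,m)&\lesssim N4^{d(m-2l)}&&(l<m).\label{nnz2}
\end{align}
In particular, $\nnz T(0,2)\lesssim N$. Recall that composing linear networks adds their sizes and depths. Adding them, by merging inputs and merging outputs, adds their sizes and does not increase the largest depth.

\emph{Depth two.} Use \eqref{paths} with $l_i=l+i$, and multiply out the first two factors of each term. By \eqref{nnz1},
\begin{equation}\label{two}
T(l,m)\ \text{ is realized with depth at most $2$ and size }O\big(N4^{-l}(m-l)\big).
\end{equation}
Taking $l=0$ and $m=l_*$ proves (i).

\emph{Depth three.} Use \eqref{paths} with the levels $0,a,2a,\dots,2^ja$. The required submatrix of the first term has $O(N)$ nonzero entries by assumption. Each of the other $j$ terms is a product of three matrices with $O(N)$ nonzero entries, by \eqref{nnz1} and \eqref{nnz2}.

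\emph{Larger depth.} We claim that, for $q\ge2$ and $l\ge2$,
\begin{equation}\label{inner}
T(l,g_q(l))\ \text{ is realized with depth at most }2q-2\text{ and size at most }C_qN2^{-l/2},\quad\text{where }C_q\lesssim q .
\end{equation}
For $q=2$ this follows from \eqref{two}, since $4^{-l}g_2(l)=l2^{-l}$. To pass from $q$ to $q+1$, use \eqref{paths} with $l_i=g_q^{\circ i}(l)\ge l+iq$ for $0\le i\le l$. The depth increases by two. By \eqref{nnz1}, the size is at most
\[
O(lN4^{-l})+C_qN2^{-l/2}\sum_{i\ge0}2^{-iq/2}.
\]
We may thus take $C_{q+1}=C+C_q/(1-2^{-q/2})$ with $C$ independent of $q$. The product $\prod_q(1-2^{-q/2})^{-1}$ converges, so $C_q\lesssim q$.

Now let $q=\lfloor L/2\rfloor\ge2$ and $a'=\max\{a,\lceil2\log q\rceil\}$. Use \eqref{paths} with the levels $0,a',g_q(a'),\dots,g_q^{\circ j}(a')$. By \eqref{nnz1} and \eqref{inner}, each term but the first has depth at most $2q$ and size $O(N+qN2^{-a'/2})=O(N)$. It remains to realize the matrix of $\NN_{<a'}$ with size $O(N)$. If $a'=a$, we use the assumption. If $a'>a$ and $\Gamma a'\le L$, we keep $\NN_{<a'}$ itself, which has depth at most $\Gamma a'$ and size $O(N)$. In the remaining case $2q<\Gamma\lceil2\log q\rceil$. Then $q$ and $a'$ are bounded in terms of $\Gamma$, and \eqref{nnz2} applies.
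\end{proof}

\subsection{The trade-off between size, depth and condition number}

Combining the two directions gives the main result of the paper.

\begin{theorem}\label{thm:main}
There is a constant $K_0\ge4$ such that the following holds in every dimension $d\ge1$ and for every $L\ge2$.
\begin{enumerate}[(i)]
\item For every $K\ge K_0$, the least size of a $K$-preconditioner of depth at most $L$ is $\simeq N\lambda_L(N,K)$.
\item For every $0<\theta<1/c_1$, the least size of a $\theta$-solver of depth at most $L$ is $\simeq N\lambda_L(N,4)$, with constants that may depend on $\theta$.
\end{enumerate}
The constants are independent of $h$, $L$ and $K$. The minima are taken over networks with arbitrary continuous vertex functions, and their order is attained by linear networks. For $d\le3$, assertion (i) also holds with $L=1$ within the class of linear networks.
\end{theorem}

\begin{proof}
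The lower bounds follow from Theorems \ref{thm:two}, \ref{thm:deep} and \ref{thm:one}, together with \eqref{solverK} and \eqref{square}.

For the upper bound in (i), let
\begin{equation}\label{nu}
\nu=\big\lfloor\tfrac14\log(K/C_0)\big\rfloor ,
\end{equation}
and choose $K_0$ so large that $8\nu\ge\lceil\log K\rceil$ for all $K\ge K_0$. By Lemma \ref{lem:bpx}, $\BB_\II$ is a $K$-preconditioner whenever the gaps of $\II$ are at most $\nu$.

For $L=1$, take $\II=\{0,\dots,m\}\cup\{l_*\}$ with $m=\max\{0,l_*-\nu\}$. Then $\BB_\II$ couples only nodes at distance $O(H_m)$, so $\nnz\BB_\II\lesssim N4^{dm}\lesssim N\lambda_1(N,K)$.

For $L\ge2$, let $\II$ consist of $l_*$ and the nonnegative multiples of $\nu$ below it. The definition of $\BB_\II$ is a network of depth two and size $O(N|\II|)=O(N\lambda_2(N,K))$. For $L\ge3$ we apply Theorem \ref{thm:reduce}(ii) with $a=\max\{2,\nu\}$. Its sparsity assumption holds because $\NN_{<\nu}$ realizes the identity. We may take $j=\lambda_L(N,K)+3$, since $g_q^{\circ3}(a)\ge8\nu\ge\lceil\log K\rceil$ for every $q$, and $l_*\le\log N$.

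For the upper bound in (ii), let $\BB=\BB_{\{0,\dots,l_*\}}$ and consider the iteration
\[
\alpha^{(0)}=0,\qquad\alpha^{(i+1)}=\alpha^{(i)}+\delta\,\BB\big(F-A\alpha^{(i)}\big).
\]
By \eqref{lax} and Lemma \ref{lem:bpx}, the matrix $\widetilde A=\BB^{1/2}A\BB^{1/2}$ satisfies $y^T\widetilde Ay\gtrsim|y|^2$ and $\|\widetilde A\|\lesssim1$. For a small constant $\delta$, the norm of $I-\delta\widetilde A$ is thus at most a constant less than one. So the iteration contracts the error in the norm $|\BB^{-1/2}\cdot|\simeq\|\cdot\|_S$, and $O(\log(2/\theta))$ steps give a $\theta$-solver. These steps form a multilevel network with $\Gamma$ depending on $\theta$ but not on $h$, because multiplication by $A$ uses only short edges at level $0$. We apply Theorem \ref{thm:reduce}(i) if $L=2$, and Theorem \ref{thm:reduce}(ii) with $a=2$ and $j=\lambda_L(N,4)$ if $L\ge3$.
\end{proof}

\begin{corollary}[Linear size]\label{cor:ack}
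Fix $K\ge K_0$, $0<\theta<1/c_1$ and a sufficiently large $\Lambda$. For all large $N$, the least depth of a $K$-preconditioner of size at most $\Lambda N$ lies between $2\mathfrak a(N)-4$ and $2\mathfrak a(N)$. The same holds for $\theta$-solvers.
\end{corollary}

\begin{proof}
For $L=2\mathfrak a(N)$ we have $\lambda_L(N,K)=\lambda_L(N,4)=1$, which gives the upper bounds. By \eqref{solverK}, it suffices to prove the lower bound for preconditioners. Given one of depth $L$ and size at most $\Lambda N$, put $q=\lfloor\max\{L,3\}/2\rfloor$. By Theorem \ref{thm:deep} there is an integer $x\ge2$, independent of $N$ and $L$, with $g_{q+1}(x)=g_q^{\circ x}(x)\ge\log N$. For $p=\max\{q+1,x\}$ we get
\[
g_{p+1}(2)=g_p(g_p(2))\ge g_p(p+2)\ge\log N,
\]
so $\mathfrak a(N)\le p+1$. Once $\mathfrak a(N)>x+1$, this forces $q\ge\mathfrak a(N)-2\ge2$, and hence $L\ge2\mathfrak a(N)-4$.
\end{proof}

The lower bound also applies when accuracy is measured in $L^2$, as in \cite{HKL}, and the network is asked to stay within the usual error of linear finite elements.

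\begin{corollary}[Finite element accuracy]
Let $L\ge2$ and $K\ge4$. Consider a network of depth at most $L$ and size $W$, and write $\widehat u_h=\sum_i\RR(F)_i\phi_i$. Suppose that the Galerkin solution $u_h$ satisfies
\[
\|u_h-\widehat u_h\|_{L^2}\le Kh^2\|f\|_{L^2}\qquad\text{for all }f\in\V_h\text{ with }|F|=1 .
\]
Then $W+N\gtrsim N\lambda_L(N,K)$.
\end{corollary}

\begin{proof}
The map $f\mapsto F$ is a bijection from $\V_h$ onto $\R^N$ with $|F|\simeq h^{2-d/2}\|f\|_{L^2}$. By \eqref{norms}, there is a constant $C$ such that $|\RR(F)-A^{-1}F|\le CK$ whenever $|F|=1$. The map $\widetilde\RR(F)=\RR(F)+CKF$ is realized with at most $N$ further edges. By \eqref{lax} and \eqref{norms}, it satisfies $F^T\widetilde\RR(F)\ge c_1^{-2}\|F\|_*^2$ and $\|\widetilde\RR(F)\|_S\lesssim\|F\|_*+K|F|\lesssim K\|F\|_*$. It is therefore an $O(K)$-preconditioner, and we conclude by Theorems \ref{thm:two} and \ref{thm:deep} and by \eqref{square}.
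\end{proof}

\begin{remark}
For fixed $L\ge2$, Theorem \ref{thm:main} also holds for the usual layered ReLU networks. Subdividing edges removes skip connections at the cost of a factor $L$. The identity $x=\max\{x,0\}-\max\{-x,0\}$ then turns a linear network into a ReLU network at the cost of a factor $4$.
\end{remark}

\begin{remark}
The lower bounds concern networks that receive the load vector and must handle all of its directions. They do not restrict networks trained on a small family of loads. For instance, if the loads depend linearly on $m$ parameters, then $mN$ weights represent the solution map exactly. The results of the next section concern the loss, and apply however the input is parametrized.
\end{remark}

\section{Preconditioned loss functions}\label{sec:loss}

We return to the loss \eqref{loss}. The matrix $M$ is assumed injective and may have any number of rows. We define
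\[
\kappa_1(M)=\kappa(MS^{1/2}),\qquad\kappa_2(M)=\kappa(MA),
\]
that is, $\kappa_s(M)=\kappa(MJ_s^{-1})$. These numbers govern the C\'ea lemma of the method. Since $M(A\alpha-F)=MA(\alpha-\alpha^*)$, a minimizer $\widehat\alpha$ of \eqref{loss} over any class satisfies
\[
\EE|\widehat\alpha-\alpha^*|\le\kappa_2(M)\inf_\alpha\EE|\alpha-\alpha^*|,\qquad
\EE\|\widehat\alpha-\alpha^*\|_S\le c_1\kappa_1(M)\inf_\alpha\EE\|\alpha-\alpha^*\|_S ,
\]
where the infima run over the class. The quantity $\kappa_2(M)$ is the one that the SPAI in \cite{HKL} is meant to reduce.

\subsection{The cost of a well-conditioned loss}

\begin{theorem}\label{thm:loss}
Let $L\ge1$, $K\ge4$ and $s\in\{1,2\}$. If $\kappa_s(M)\le K$, then every linear network of depth at most $L$ that realizes $M$ has size $\gtrsim N\lambda_{2L}(N,K)$. For $s=1$ and $K\ge K_0$, this order is attained by some $M$ with $\kappa_1(M)\le K$.
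\end{theorem}

\begin{proof}
Reversing all edges of a linear network transposes its matrix. So $M^TM$ is realized with twice the size and depth at most $2L$. It is $(K^2,s)$-admissible, with $\tau$ the square of the smallest singular value of $MJ_s^{-1}$. The lower bound now follows from Theorems \ref{thm:two} and \ref{thm:deep} and from \eqref{square}.

For the upper bound, take $\nu$ from \eqref{nu}, and let $\II$ consist of $l_*$ and the nonnegative multiples of $\nu$ below it. Let $M$ be the stack of the matrices $2^{(2-d)l}P_l^T$, $l\in\II$. Then $M^TM=\BB_\II$, so $\kappa_1(M)\le K^{1/2}$. Since $\nnz M\lesssim N|\II|$, this settles the case $L=1$.

Let $L\ge2$. Denote by $X(l,m)$ the map that applies successive restrictions to a vector at level $l$ and returns the results at the levels $l,\dots,m-1$. For $l=l_0<\dots<l_u=m$, it is the stack of the matrices
\[
X(l_i,l_{i+1})\,\big(p_{l_i}^T\cdots p_{l+1}^T\big),\qquad0\le i<u,
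\]
and the factor in parentheses has $O(N4^{-l})$ nonzero entries. This is \eqref{paths} without its left factor. The induction that proved \eqref{inner} therefore realizes $X(l,g_q(l))$ with depth at most $q-1$ and size $O(qN2^{-l/2})$.

Put $a'=\max\{\nu,\lceil2\log L\rceil\}$, and split at the levels $0,a',g_L(a'),\dots$. At most $\lambda_{2L}(N,K)+3$ blocks follow the first, and each has depth at most $L$ and size $O(N)$. In the first block we need only the levels in $\II$. If $a'=\nu$, it is the identity. Otherwise we use successive restrictions when $a'\le L$, and the matrices $P_l^T$ themselves when $a'>L$, in which case $a'=\lceil2\log L\rceil$ is bounded. In each case the size is $O(N)$.
\end{proof}

In particular, there is a constant $c_2>0$ such that every matrix $M$ with at most $kN$ nonzero entries satisfies
\begin{equation}\label{spai}
\max\{4,\kappa(MA)\}\ge N^{c_2/k}.
\end{equation}
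For a SPAI with bounded average fill, the condition number thus grows like a power of $1/h$, whatever pattern and values are chosen.

\subsection{An optimal matrix for the $L^2$ loss}

We finally show that, for one matrix and a bounded condition number, the lower bound is also attained when $s=2$. No $H^2$ regularity is available under our assumptions, so we adapt the matrix to the coefficients. The construction combines smoothed aggregation \cite{VMB} with polynomial filters of the kind used in finite range decompositions \cite{Bauerschmidt}.

\begin{theorem}\label{thm:l2}
There is a matrix $M$ with $O(N)$ rows and $O(N\log N)$ nonzero entries such that $\kappa(MA)\lesssim1$. Conversely, $\kappa(MA)\lesssim1$ implies $\nnz M\gtrsim N\log N$.
\end{theorem}

\begin{proof}
The converse is contained in Theorem \ref{thm:loss}. For the construction, we first reduce to the symmetric part of $A$. The skew part of $B[u,v]$ equals $-\int_D(\bb\cdot\nabla v+\frac12v\operatorname{div}\bb)u\dx$, so $\|(A-S)\alpha\|_*\lesssim h|\alpha|$ by \eqref{norms}. By \eqref{norms} and \eqref{lax}, both $|S^{-1}F|$ and $|A^{-1}F|$ are $\lesssim h^{-1}\|F\|_*$. Hence $S^{-1}A=I+S^{-1}(A-S)$ and $A^{-1}S=I-A^{-1}(A-S)$ are bounded. It therefore suffices to achieve $|MF|\simeq|T^{-1}F|$, where $T=S/C$ and the constant $C$ is chosen so that $\|T\|\le1$. The eigenvalues $x$ of $T$ satisfy $h^2\lesssim x\le1$.

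Let $n$ run through $4^0,4^1,\dots,4^{l_*}$, and define polynomials $\pi_n$ of degree $2n-2$ by
\[
\pi_n(\sin^2\vartheta)=\Big(\frac{\sin n\vartheta}{n\sin\vartheta}\Big)^4 .
\]
On $(0,1]$ we have $0\le\pi_n(x)\le\min\{1,(n^2x)^{-2}\}$, and $\pi_n(x)\ge(2/\pi)^4$ when $n^2x\le1$. For an eigenvalue $x$ of $T$, the largest of our $n$ with $n^2x\le1$ satisfies $n^2x\simeq1$. Summing geometric series, we obtain
\begin{equation}\label{filters}
\sum_nn^4\pi_n(x)^2\simeq x^{-2},\qquad\sum_nn^6x\,\pi_n(x)^2\lesssim x^{-2}.
\end{equation}

Fix a small $\delta>0$. If $\delta n\ge1$, write $Q_{\delta nh}=Y_nY_n^T$, where the columns of $Y_n$ are the normalized indicators of the nodes in each cube. If $\delta n<1$, put $Y_n=I$. By \eqref{poincare}, there is a constant $C'$ independent of $\delta$ such that
\[
|y|^2-C'\delta^2n^2\,y^TTy\le|Y_n^Ty|^2\le|y|^2 .
\]
Let $M$ be the stack of the matrices $n^2Y_n^T\pi_n(T)$. We apply the last inequalities to $y=n^2\pi_n(T)F$ and sum over $n$. For sufficiently small $\delta$, \eqref{filters} gives $|MF|^2\simeq|T^{-1}F|^2$.

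The $i$-th column of $\pi_n(T)$ is supported within distance $2nh$ of $x_i$. So each column of $Y_n^T\pi_n(T)$ has $O(\delta^{-d})$ nonzero entries, and $\nnz M\lesssim N(l_*+1)$. The block with index $n$ has $O(1+N(\delta n)^{-d})$ rows, which gives $O(N)$ rows in total.
\end{proof}

\section{Conclusion}

We have determined the order of the least size of a network that preconditions an elliptic finite element system, for every depth $L\ge2$ and every condition number above a fixed constant. The same order holds for solvers of a fixed relative accuracy. No continuous architecture of bounded depth has both linear cost and mesh-independent quality, and rearranged multilevel methods are optimal at each depth. For the FEONet loss, a sparse approximate inverse of bounded fill cannot remove the mesh dependence of the condition number, while a rectangular matrix with $O(N\log N)$ nonzero entries can.

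Several questions remain. We have not determined how the constants in Theorem \ref{thm:main}(ii) behave as $\theta\to0$. For the $L^2$ loss, we have proved that Theorem \ref{thm:loss} is sharp only for one matrix and bounded $K$. At depth one, our result is limited to linear networks in dimensions $d\le3$. Finally, our optimal networks are constructed explicitly, and we do not know whether training with a sparsity penalty finds networks of comparable size.

\end{document}
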